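\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\na}[1]{\lVert #1\rVert_a}
\newcommand{\ia}[2]{\langle #1,#2\rangle_a}

\title{The Average Rate Is Not Enough:\\ Lower Bounds for Multi-Level Local SGD with Heterogeneous Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how unequal worker rates affect Multi-Level Local SGD, whose original convergence bound depends on the rates only through weighted averages. We associate with each network and rate vector an energy $\En$, whose main part is the power of the electrical flow that carries surplus computation from fast hubs to slow ones. For smooth convex objectives, exact gradients, and rates bounded away from zero, we show that the worst-case mean squared gradient of the averaged model over $K$ iterations has order $(1+\En)/K$. Our upper and lower bounds agree within a logarithm of the inverse spectral gap on every network, and within a constant on expanders and for worst-case rates. On a cycle of $D$ hubs, rearranging the same sub-networks changes the error by a factor of order $D^2$. For the worst arrangement, the optimization term of the original non-convex bound cannot be improved, even for convex objectives. In contrast, the worst-case loss is determined by the average rate alone, including its leading constant.
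\end{abstract}

\section{Introduction}

Local SGD saves communication by letting workers take several gradient steps between averaging rounds~\citep{stich}. When workers run at different speeds, it is natural to average on a fixed timetable and accept whatever progress each has made. Multi-Level Local SGD (MLL-SGD), introduced by \citet{mll}, does this in a two-level network. Worker $i$ takes a gradient step with probability $p_i$ in each iteration. Each hub averages its workers every $\tau$ iterations, and neighboring hubs average every $q\tau$ iterations.

\citet{mll} bound the mean squared gradient of the averaged model over $K$ iterations, for IID data and an $L$-smooth objective with initial gap $\Delta$. Their theorem requires $p_i>2-\sqrt2$ and a step size $\eta=O((1-\zeta)/(Lq\tau))$, where $1-\zeta$ is the spectral gap of the hub network. Its optimization term is therefore at best of order
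\begin{equation}\label{old}
\frac{L\Delta}{K}\cdot\frac{q\tau}{1-\zeta}.
\end{equation}
They observe that their bound depends on the average of the rates and not on their distribution, and their experiments with equal average rates give similar training curves. This raises two questions. Can (\ref{old}) be improved by allowing larger steps? And does the average rate still determine the error when the steps are larger?

We show that in general the answer to both is no, even for convex objectives and exact gradients. For such objectives, the factor $q\tau/(1-\zeta)$ should be replaced by $1+\En$, where the \emph{energy} $\En$ records where the fast and slow workers sit. The energy vanishes for equal rates. It is independent of the hub network if all sub-networks have the same average rate, and it can reach order $q\tau/(1-\zeta)$ if the fast workers lie on one side of a bottleneck. Our hard objective is a narrow curved valley in the plane. All workers follow its floor, where the gradient is small, but unequal rates spread them along it. Their average then lies on the wall.

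We make three contributions.
$1)$ We prove a lower bound on the convergence error for every network, rate vector, and step size $\eta\le 1/L$.
$2)$ We prove a nearly matching upper bound for convex objectives. It allows stochastic gradients and arbitrary positive rates, and its step size does not depend on the network.
$3)$ We determine the worst-case loss of MLL-SGD with exact gradients on convex objectives, up to a factor that tends to one. For this criterion the average rate is the right parameter.

Section~\ref{related} reviews earlier work. Sections~\ref{model} and~\ref{alg} specify the model and the algorithm. Section~\ref{analysis} states our results, Section~\ref{examples} applies them to a cycle of hubs, and Section~\ref{conclusion} concludes. The theorems are proved in the appendix.

\section{Related Work}\label{related}

Most analyses of local and decentralized SGD assume equal rates. \citet{koloskova} cover local updates and changing topologies, and \citet{hsgd} sharpen the noise terms for hierarchical averaging. \citet{takezawa} replace the spectral gap in the noise term of decentralized SGD by an average over the spectrum. Their gradient bound keeps the inverse gap in its optimization term. They also give a gap-free bound on the loss for a shared convex objective. Our energy involves the whole spectrum as well, but it weights each eigenvalue by the rate vector, and it governs the optimization term.

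Unequal rates are studied by \citet{fednova}, who show that they bias the objective when the data is not IID. \citet{even} and \citet{zehtabi} prove upper bounds for asynchronous and sporadic computation on graphs, and \citet{hew} adapt the averaging weights to unequal local horizons. \citet{tyurin} characterize the best time attainable by algorithms designed for given computation and communication speeds. We instead ask what a fixed averaging algorithm loses on a given placement of workers.

Lower bounds specific to Local SGD obtain their additional terms from gradient noise~\citep{woodworth,glasgow} or from differences between local objectives~\citep{patel}. Our construction has neither. We know of no earlier lower bound for MLL-SGD or decentralized SGD that depends on the placement of the rates. For a single worker, \citet{drori} found the exact worst-case loss of gradient descent, and \citet{luner} showed that averaging its iterates cannot improve the worst-case loss or gradient norm. The lower bound in Theorem~\ref{loss} uses the same Huber function as these works.

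We also borrow some classical ideas. Comparing a discrete scheme with a convex gradient flow through squared distances is standard in numerical analysis~\citep{nsv}. The hub part of our energy is the squared $H^{-1}$ norm used for additive functionals of reversible Markov chains~\citep{kv}. The Lipschitz and Moreau envelopes in our proofs are treated by \citet{bc}.

\section{System Model and Problem Formulation}\label{model}

We use the model of \citet{mll}. There are $N$ workers, divided among $D\ge2$ sub-networks, and worker $i$ belongs to sub-network $d(i)$. It has a weight $a_i>0$, with $\sum_i a_i=1$, and a rate $p_i\in[0,1]$. We write
\[
b_d=\sum_{i:\,d(i)=d}a_i,\qquad P=\sum_i a_ip_i,\qquad \pmin=\min_i p_i .
\]
All workers minimize the same function $F:\R^n\to\R$ using stochastic gradients $g(x)$.

\begin{assumption}\label{Fasp}
The objective and its stochastic gradients have the following properties.
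\begin{enumerate}[label=1\alph*,nosep]
\item $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F_{\inf}=\inf F>-\infty$.
\item For all $x$, $\E g(x)=\nabla F(x)$ and $\E\|g(x)-\nabla F(x)\|^2\le\beta\|\nabla F(x)\|^2+\sigma^2$.
\end{enumerate}
\end{assumption}

This is the original assumption with convexity added, so our lower bound also applies to the original non-convex class. Gradients are \emph{exact} if $\beta=\sigma=0$. The hubs average using a $D\times D$ matrix $H$, whose off-diagonal entries are supported on the edges of the hub graph.

\begin{assumption}\label{Hasp}
The matrix $H$ has the following properties.
\begin{enumerate}[label=2\alph*,nosep]
\item $H$ is non-negative and column stochastic, and $H_{d,d'}b_{d'}=H_{d',d}b_d$ for all $d,d'$.
\item Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_D\ge-1/2$.
\end{enumerate}
\end{assumption}

Assumption~\ref{Hasp} is in force throughout, and $\zeta=\max\{|\lambda_2|,|\lambda_D|\}$. The condition $\lambda_D\ge-1/2$ is our addition. It holds whenever each hub gives its own model weight at least $1/4$.

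\section{Algorithm}\label{alg}

For a family $x=(x^{(i)})_i$ of scalars or vectors indexed by the workers, sub-network averaging and hub averaging are the operators
\[
(Vx)^{(i)}=\sum_{j:\,d(j)=d(i)}\frac{a_j}{b_{d(j)}}\,x^{(j)},\qquad
(Zx)^{(i)}=\sum_{j}H_{d(j),d(i)}\frac{a_j}{b_{d(j)}}\,x^{(j)} .
\]
Let $T_k=Z$ if $q\tau$ divides $k+1$. Otherwise let $T_k=V$ if $\tau$ divides $k+1$, and $T_k=I$ if it does not. All workers start at the same point $u_0$, and MLL-SGD performs the update
\begin{equation}\label{update}
x_{k+1}=T_k\Big(x_k^{(i)}-\eta\,\theta_k^{(i)}g(x_k^{(i)})\Big)_i ,\qquad k=0,1,\dots
\end{equation}
The $\theta_k^{(i)}$ are independent Bernoulli variables with means $p_i$, and each stochastic gradient uses a fresh independent sample. As in \citet{mll}, we study the averaged model $u_k=\sum_ia_ix_k^{(i)}$ and its convergence error
\[
\Err_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(u_k)\|^2 .
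\]
We let $\Delta=F(u_0)-F_{\inf}$.

\section{Analysis}\label{analysis}

We first define the energy. Let $\ia{x}{y}=\sum_ia_i\langle x^{(i)},y^{(i)}\rangle$, with norm $\na{\cdot}$. For this inner product, $V$ is the orthogonal projection onto the families that are constant on sub-networks. The operator $Z=ZV=VZ$ is self-adjoint, and on the range of $V$ it has the eigenvalues of $H$. The rate vector thus has an orthogonal decomposition
\[
p=P\mathbf 1+\delta_1+\delta_2+\dots+\delta_D,\qquad \delta_1=p-Vp,\qquad Z\delta_j=\lambda_j\delta_j\quad(j\ge2),
\]
with $\delta_2,\dots,\delta_D$ in the range of $V$. Averaging removes these components on the time scales $t_1=\tau$ and $t_j=q\tau/(1-\lambda_j)$ for $j\ge2$. We define the \emph{energy} and the \emph{peak energy} by
\begin{equation}\label{energy}
\En=\sum_{j=1}^Dt_j\na{\delta_j}^2,\qquad
\En_*=\max_{t>0}\;t\sum_{j:\,t_j\ge t}\na{\delta_j}^2 .
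\end{equation}
The first term of $\En$ is $\tau$ times the variance of the rates within sub-networks. To interpret the rest, give edge $\{d,d'\}$ the conductance $H_{d,d'}b_{d'}$ and inject the current $\sum_{i:d(i)=d}a_i(p_i-P)$ at hub $d$. The remaining terms equal $q\tau$ times the dissipated power.

The two quantities are always close:
\begin{equation}\label{log}
\En_*\le\En\le\Big(3+\ln\frac1{1-\zeta}\Big)\En_* .
\end{equation}
Indeed, the first term of $\En$ is at most $\En_*$, and the others sum to $\int_0^{t_2}\sum_{j\ge2:\,t_j\ge t}\na{\delta_j}^2\,dt$. The interval $[0,t_D]$ contributes at most $\En_*$, and $[t_D,t_2]$ contributes at most $\En_*\ln(t_2/t_D)\le\En_*\ln(2/(1-\zeta))$.

Our main result is the following lower bound.

\begin{theorem}\label{lower}
There is an absolute constant $c_*>0$ with the following property. For every network, all weights and rates, all $q,\tau$, all $L,\Delta>0$, every $\eta\in(0,1/L]$, and every $K\ge\max_jt_j$, there are a convex $F:\R^2\to\R$ with $L$-Lipschitz gradient and a starting point with gap $\Delta$ such that MLL-SGD with exact gradients has
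\[
\Err_K\ \ge\ c_*\left(\min\Big\{L\Delta,\frac{\Delta}{\eta K}\Big\}+\frac{L\Delta\,\En_*}{K}\right).
\]
\end{theorem}

The next theorem shows that no convex objective is much harder.

\begin{theorem}\label{upper}
Let Assumption~\ref{Fasp} hold, and let $\pmin>0$ and $\eta\le1/(L(1+\beta))$. If $K$ is a multiple of $q\tau$, then
\[
\Err_K\ \le\ \frac{18}{\pmin}\cdot\frac{\Delta}{\eta K}+\frac{96}{\pmin^2}\cdot\frac{L\Delta\,\En}{K}+\frac{16}{\pmin}\,\eta L\sigma^2 .
\]
\end{theorem}

Up to their coefficients, the first and third terms are those of SGD on one machine. The network, $q$, and $\tau$ enter only through $\En$. Our subject is the second term. The third has no speedup in $N$, and we do not claim that it is optimal.

\begin{corollary}\label{cor}
Let $\pmin>0$, and let $K\ge\max_jt_j$ be a multiple of $q\tau$. Let $\mathcal W_K=\inf_{0<\eta\le1/L}\sup\Err_K$, where the supremum is over all instances of Assumption~\ref{Fasp} with exact gradients and gap at most $\Delta$. Then
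\[
c_*\,\frac{L\Delta(1+\En_*)}{K}\ \le\ \mathcal W_K\ \le\ \frac{96}{\pmin^2}\cdot\frac{L\Delta(1+\En)}{K}.
\]
\end{corollary}

Suppose that $\pmin$ is bounded below by a constant, as it is in \citet{mll}. By (\ref{log}), the two sides agree within a logarithm on every network, and within a constant when the spectral gap is bounded below. They also agree within a constant if a fixed fraction of $\na{Vp-P\mathbf 1}^2$ lies in the eigenspace of $\lambda_2$. This covers, on every network, the rates that maximize $\En$ for given variances within and between sub-networks.

There is no conflict with the original theorem. Its step size condition implies $\eta L\En=O(1)$, so the energy term is hidden by $\Delta/(\eta K)$. For convex objectives and exact gradients, Theorems~\ref{lower} and~\ref{upper} show how far that regime extends. The rate $O(\Delta/(\eta K))$ holds while $\eta L\En=O(1)$, and it fails once $\eta L\En_*$ is large.

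The energy term is caused by averaging. The workers' own squared gradients, weighted by $a_ip_i$, average to at most $2\Delta/(\eta K)$ on the same hard instance (Lemma~\ref{descent}). The loss of the averaged model is also insensitive to placement, as we show next.

\begin{theorem}\label{loss}
Let $\pmin>0$ and $\eta\le1/L$, and let $K$ be a multiple of $q\tau$. Let $\mathcal L_K$ be the supremum of $\E F(u_K)-F_{\inf}$ over all instances of Assumption~\ref{Fasp} with exact gradients and a minimizer within distance $R$ of $u_0$. Then
\[
\frac{LR^2}{4\eta LPK+2}\ \le\ \mathcal L_K\ \le\ \frac{LR^2}{4\eta LPK+2}\cdot\min\left\{\frac2{\pmin},\ 1+\frac{129+4\En}{\pmin^2K}\right\}.
\]
\end{theorem}

The left side is the formula of \citet{drori} for $PK$ steps of gradient descent. Thus, for the worst-case loss, the observation that only the average rate matters is asymptotically exact. This is consistent with the logistic regression experiment of \citet{mll}, which reports training loss.

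\section{Examples}\label{examples}

Consider a cycle with an even number $D\ge4$ of hubs, each giving weight $1/3$ to itself and to each neighbor. The eigenvalues are $(1+2\cos(2\pi l/D))/3$, so the time scale of frequency $l$ is $\Theta(q\tau D^2/l^2)$ for $1\le l\le D/2$. All sub-networks have the same even size, and all workers have the same weight. Half of the workers have rate $1$ and half have rate $0.6$, so $\sum_j\na{\delta_j}^2=1/25$. We compare four placements.

\begin{center}
\begin{tabular}{lcc}
\hline
Placement & $K\mathcal W_K/(L\Delta)$ & Factor in (\ref{old})\\
\hline
Every sub-network is half fast and half slow & $\Theta(\tau)$ & $\Theta(q\tau D^2)$\\
Fast and slow sub-networks alternate & $\Theta(q\tau)$ & $\Theta(q\tau D^2)$\\
Fast and slow sub-networks in random order (mean) & $\Theta(q\tau D)$ & $\Theta(q\tau D^2)$\\
Fast and slow sub-networks form two arcs & $\Theta(q\tau D^2)$ & $\Theta(q\tau D^2)$\\
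\hline
\end{tabular}
\end{center}

Each row follows from Corollary~\ref{cor}. In the first, only $\delta_1$ is non-zero. In the second, $p-P\mathbf 1$ is an eigenvector with eigenvalue $-1/3$. In the third, exchangeability gives $\E\na{\delta_j}^2=1/(25(D-1))$ for $j\ge2$ in a fixed eigenbasis. Hence $\E\,\En=O(q\tau D)$ and $\E\,\En_*\ge t_2\,\E\na{\delta_2}^2=\Omega(q\tau D)$. In the fourth, the rates form a square wave, which has a constant fraction of its variance at frequency one.

The four systems have the same rates, weights, graph, and averaging periods. The last row shows that (\ref{old}) cannot be improved as a function of these parameters by any $\eta\le1/L$. The first row shows that, on convex objectives, balancing the sub-networks gains a factor of order $qD^2$.

\section{Conclusion}\label{conclusion}

We have shown that the gradient of the averaged model in MLL-SGD depends on where the fast and slow workers are placed, and that for convex objectives this dependence is described by an electrical energy. The worst-case loss depends, to leading order, only on the average rate. We have not closed the logarithmic gap between $\En_*$ and $\En$, which appears when the energy is spread over many time scales. The sharp dependence on very small rates also remains open.

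\appendix
\section{Proofs of the Theorems}

Section~\ref{pre} fixes notation, and Section~\ref{lemmas} proves three lemmas. The remaining sections prove the theorems in order.

\subsection{Preliminaries}\label{pre}

We write $s\wedge c=\min\{s,c\}$ and $s_+=\max\{s,0\}$. For a family $x$, we let $x^\perp$ be $x$ minus its weighted mean. Each $T_k$ is a stochastic matrix that preserves weighted means and does not increase $\na{\cdot}$. For convex $\varphi$, we have $\varphi(T_kx)\le T_k\varphi(x)$ in every component.

We use the following standard facts about a convex $F$ with $L$-Lipschitz gradient~\citep{bc,brezis}.
\begin{enumerate}[label=(F\arabic*),nosep]
\item $F(x)-F(y)-\langle\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2/(2L)$. Consequently, $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2/L$.
\item For $\eta\le1/L$, the map $x\mapsto x^+:=x-\eta\nabla F(x)$ is non-expansive, and $F(x^+)\le F(x)$.
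\item The norm of $\nabla F$ is non-increasing along the gradient flow of $F$.
\item For any finite convex $\Phi$, the function $x\mapsto\min_y\{\Phi(y)+\|x-y\|^2/(2\eta)\}$ is convex with $(1/\eta)$-Lipschitz gradient. The minimizer is the unique $y$ with $x-y\in\eta\,\partial\Phi(y)$, and it is a non-expansive function of $x$.
\end{enumerate}

The rest of this section sets up the proof of Theorem~\ref{upper}. Let $z'(t)=-\eta\nabla F(z(t))$ with $z(0)=u_0$, and define
\[
f(t)=F(z(t)),\qquad \ell_t(x)=f(t)+\langle\nabla F(z(t)),x-z(t)\rangle,\qquad \rho(x,t)=\frac{\|x-z(t)\|^2}{2\eta}.
\]
Then $f'(t)=-\eta\|\nabla F(z(t))\|^2$ and $\partial_t\rho(x,t)=\ell_t(x)-f(t)$. Put $\mu=\pmin/2$ and $\gamma_k=\|\nabla F(z(\mu k))\|$. By (F3), $f$ is $\eta\gamma_k^2$-Lipschitz on $[\mu k,\infty)$, and for every integer $l\ge1$,
\begin{equation}\label{gammasum}
\sum_{k\in\{l,2l,\dots\}}l\,\eta\gamma_k^2\le\eta\int_0^\infty\|\nabla F(z(\mu t))\|^2dt\le\frac\Delta\mu .
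\end{equation}
For $w,s,c\ge0$, define
\begin{align*}
\Phi_k(x)&=\inf_y\{F(y)+\gamma_k\|x-y\|\},\\
M_k(x,w)&=\min_y\{w\,\Phi_k(y)+\|x-y\|^2/(2\eta)\},\\
Q_k(x,s,c)&=\rho(x,s\wedge c)+M_k(x,(s-c)_+)-(s-c)_+f(c).
\end{align*}
Let $y_k(x,w)$ be the minimizer in $M_k$, and let $\Psi_k(x,w)=\Phi_k(y_k(x,w))$. The function $Q_k$ compares a model with the flow at a clock time $s$. The flow stops at the cap $c$, and time beyond the cap is recorded by $M_k$. Note that $M_k(x,0)=0$, that $\Psi_k(x,0)=\Phi_k(x)$, and that for fixed $s$, $Q_k$ depends on $c$ only through $s\wedge c$.

\subsection{Lemmas}\label{lemmas}

\begin{lemma}\label{descent}
Under Assumption~\ref{Fasp}, if $\eta L(1+\beta)\le1$, then
\[
\eta\sum_{k<K}\sum_ia_ip_i\,\E\|\nabla F(x_k^{(i)})\|^2\le2\Delta+\eta^2L\sigma^2K .
\]
\end{lemma}
\begin{proof}
By smoothness, a local iteration of worker $i$ at $x$ changes $F$ in expectation by at most $-\frac12\eta p_i\|\nabla F(x)\|^2+\frac12\eta^2L\sigma^2$. By convexity, averaging does not increase $\sum_ia_iF(x^{(i)})$. Summing over $k$ gives the claim.
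\end{proof}

The next lemma shows that unequal rates spread the workers apart. Define their effective step counts by $S_0=0$ and $S_{k+1}=T_k(S_k+\theta_k)$.

\begin{lemma}\label{counts}
Suppose that $\En_*\ge64$. Let $t$ attain the maximum in (\ref{energy}), and put $A=\sqrt{t\,\En_*}$. With probability at least $1/2$,
\[
\na{S_k^\perp}\le\tfrac32A\ \text{ for all }k\le t/2,\qquad
\na{S_k^\perp}\ge\tfrac1{16}A\ \text{ for all }k\in[t/4,t/2].
\]
\end{lemma}
\begin{proof}
Write $k=mq\tau+l$ with $0\le l<q\tau$. Then $\E S_k^\perp=\sum_j\phi_j\delta_j$, where $\phi_1=k\bmod\tau$ and $\phi_j=l+q\tau(\lambda_j+\dots+\lambda_j^m)$ for $j\ge2$. In all cases $|\phi_j|\le\min\{k,2t_j\}$. For $\lambda_j<0$, this uses that the sum of powers lies in $[-1,0]$. Hence, for $k\le t/2$,
\[
\na{\E S_k^\perp}^2\le\int_0^k2s\sum_{j:\,t_j\ge s/2}\na{\delta_j}^2\,ds\le4k\En_*\le2A^2 .
\]
Now suppose that $t_j\ge t$ and $k\le t/2$. If $j=1$ or $\lambda_j\le0$, then $\phi_j=k$. Otherwise $\phi_j\ge k\lambda_j^m\ge k(1-k/t_j)\ge k/2$. So for $k\in[t/4,t/2]$,
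\[
\na{\E S_k^\perp}^2\ge\frac{k^2}{4}\cdot\frac{\En_*}{t}\ge\frac{A^2}{64}.
\]
The fluctuation $B_k=S_k-\E S_k$ satisfies $B_{k+1}=T_k(B_k+\theta_k-p)$. Each Bernoulli variable has variance at most $1/4$, so $\na{B_k}^2+(t/2-k)/4$ is a non-negative supermartingale for $k\le t/2$. It starts at $t/8$. By the maximal inequality, with probability at least $1/2$ we have $\na{B_k}\le\sqrt t/2\le A/16$ for all such $k$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{potential}
Under Assumption~\ref{Fasp} with $\eta\le1/L$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $Q_k$ is $(1/\eta)$-strongly convex in $x$, and $Q_{k+1}\le Q_k$. The function $\Psi_k$ is $\gamma_k$-Lipschitz in $x$.
\item If $s\le s'$, then $Q_k(x,s',c)-Q_k(x,s,c)\le(s'-s)\big(F(x)-f(s'\wedge c)\big)$.
\item If $x'$ results from a local iteration of worker $i$ at $x$, then
\[
\E Q_k(x',s,c)-Q_k(x,s,c)\le p_i\big(f(s\wedge c)-F(x)\big)+\eta p_i\big((1+\beta)\|\nabla F(x)\|^2+\sigma^2\big).
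\]
Taking $c=s$ gives the same bound for $\rho(\cdot,s)$.
\item If $s\ge\mu k$ and $s'\ge c$, then
\[
Q_k(x,s',c)-Q_k(x,s,c)\le(s'-s)\big(\Psi_k(x,s'-c)-f(c)\big)+\tfrac12\eta\gamma_k^2(s'-s)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi_k$ is convex and $\gamma_k$-Lipschitz, and $\Phi_{k+1}\le\Phi_k\le F$. With (F4), this gives (a). For $t\ge\mu k$, the function $\ell_t$ is a $\gamma_k$-Lipschitz minorant of $F$, so $\ell_t\le\Phi_k$.

Let $y=y_k(x,w)$, and write $x-y=\eta w\xi$ with $\xi\in\partial\Phi_k(y)$. Then $\|\xi\|\le\gamma_k$ and $y=y_k(x+\eta(w'-w)\xi,w')$ for every $w'\ge0$. By (F4), $y_k$ is $\eta\gamma_k$-Lipschitz in $w$, so $\Psi_k$ is $\eta\gamma_k^2$-Lipschitz in $w$. Since $M_k$ is concave in $w$ with the continuous supergradient $\Psi_k$, we have $\partial_wM_k=\Psi_k$. Therefore
\begin{equation}\label{deriv}
\partial_sQ_k(x,s,c)=\begin{cases}\ell_s(x)-f(s)&\text{if }s<c,\\ \Psi_k(x,s-c)-f(c)&\text{if }s>c.\end{cases}
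\end{equation}
Part (b) follows because $\ell_s\le F$, $\Psi_k(x,w)\le\Phi_k(x)\le F(x)$, and $f$ is non-increasing.

For (c), expanding the square and using convexity gives, for every $t$,
\[
\E\rho(x',t)-\rho(x,t)\le p_i(f(t)-F(x))+\tfrac12\eta p_i\big((1+\beta)\|\nabla F(x)\|^2+\sigma^2\big).
\]
Replacing $y$ by $y^+$ in the definition of $\Phi_k$ and using (F2) shows that $\Phi_k(x^+)\le\Phi_k(x)$. The same substitution then gives $M_k(x^+,w)\le M_k(x,w)$. By (F4) and unbiasedness,
\[
\E M_k(x',w)-M_k(x,w)\le\tfrac12\eta p_i\big(\beta\|\nabla F(x)\|^2+\sigma^2\big).
\]
Adding the two bounds proves (c).

For (d), let $\psi(t)=\Psi_k(x,(t-c)_+)-f(c)$. By (\ref{deriv}), $\partial_tQ_k(x,t,c)\le\psi(t)$ for $\mu k\le t<c$, with equality for $t>c$. If $s>s'$, then $[s',s]\subset[c,\infty)$. So for either order of $s$ and $s'$, the left side of (d) is at most $\int_s^{s'}\psi(t)\,dt$. The claim follows because $\psi$ is $\eta\gamma_k^2$-Lipschitz.
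\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Replacing $F$ by $s^2F(\cdot/s)$ and $u_0$ by $su_0$ preserves $L$ and multiplies both $\Delta$ and $\Err_K$ by $s^2$. It is thus enough to treat one positive value of $\Delta$. Let $c_0=1/320$ and $C_0=8192/c_0^2$.

First suppose that $\eta L\En_*<C_0$. Take $F=Ly^2/4$, where $y$ is the first coordinate, and start at $y=1$. For $k\le1/(\eta L)$, every worker has $y\ge(1-\eta L/2)^k\ge1/2$, so $\|\nabla F(u_k)\|^2\ge L\Delta/4$. Hence $K\,\Err_K\ge\frac14L\Delta\min\{K,1/(\eta L)\}$. The rates have variance at most $1/4$, so $\En_*\le K/4$. Thus $\En_*\le C_0\min\{K,1/(\eta L)\}$, and the theorem follows in this case.

Now suppose that $\eta L\En_*\ge C_0$. It is enough to show that $K\,\Err_K=\Omega(L\Delta\En_*)$. Take $t$ and $A$ from Lemma~\ref{counts}. Then $4\En_*\le t\le K$ and $A\ge2\En_*\ge6/(\eta L)$.

\paragraph{The objective.} Set
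\[
\alpha=\frac{c_0}{t},\qquad \nu=\frac\alpha\eta,\qquad r_0=\frac{(\alpha A)^2}{2048}\le1,\qquad
\varepsilon=\frac{4\nu}{Lr_0}=\frac{8192}{c_0\,\eta L\En_*}\le c_0 .
\]
Let $h(y)=\max_{|\omega|\le1}\{\omega y-\omega^2/2\}$ be the Huber function. Write points of $\R^2$ as $(y,\sqrt\varepsilon\,v)$, and define
\[
F=\nu\big(h(y)+r_0\,h(r/r_0)\big),\qquad\text{where } r=v-h(y).
\]
Here $r$ measures displacement from the valley floor. The function $F$ is convex because
\[
F=\nu\max_{|\omega|\le1}\big\{(1-\omega)h(y)+\omega v-r_0\omega^2/2\big\}.
\]
With $\omega=h'(r/r_0)$, its gradient is
\begin{equation}\label{grad}
\nabla F=\nu\big((h'(y),0)+\omega\nabla r\big)=\nu\big((1-\omega)h'(y),\ \omega/\sqrt\varepsilon\big).
\end{equation}
The maps $h'$ and $\nabla r$ are $1$-Lipschitz, $|\omega|\le1$, and $\|\nabla r\|^2\le2/\varepsilon$. So $\nabla F$ has Lipschitz constant at most $\nu(2+2/(\varepsilon r_0))\le4\nu/(\varepsilon r_0)=L$. We start at $y=1$ and $v=1/2$, where $r=0$. Then $\Delta=\nu/2$.

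We work on the event of Lemma~\ref{counts} and consider only $k\le t/2$. The rest of the argument is deterministic.

\paragraph{The workers stay on one side of the floor.} We claim that every worker has $1-\alpha k\le y\le1$ and $r\ge0$. If this holds at iteration $k$, then $\omega=\min\{1,r/r_0\}\in[0,1]$, and a local iteration gives
\begin{equation}\label{dyn}
y'=y-\alpha\theta(1-\omega)y,\qquad v'=v-\frac{\alpha\theta\omega}{\varepsilon},\qquad
r'=r-\frac{\alpha\theta\omega}\varepsilon+\frac{y^2-y'^2}2 .
\end{equation}
The last term lies in $[0,\alpha\theta]$, and $\alpha\omega/\varepsilon\le\alpha r/(\varepsilon r_0)=\eta Lr/4\le r$. Thus $r'\ge0$. Averaging preserves the claim because $r$ is concave.

Let $\bar y_k$ be the weighted mean of $y_k$. Put $e_k=y_k^\perp$ and $Y=\max_{k\le t/2}\na{e_k}$. We have $\bar y_k\ge1-c_0/2$ and $0\le\bar y_k-\bar y_{k+1}\le\alpha$.

\paragraph{The spread of $v$.} Let $r_1=\varepsilon r_0+\alpha\le5\alpha/(\eta L)$. If $r\ge\varepsilon r_0$, then $\omega\ge\varepsilon$, and (\ref{dyn}) gives $r'\le r$. Otherwise $r'\le r_1$. So a local iteration does not increase $\max\{r,r_1\}$. Consider
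\[
\psi=\max\{r,r_1\}+\tfrac12(y-\bar y)^2=\max\big\{v-\bar yy+\tfrac12\bar y^2,\ r_1+\tfrac12(y-\bar y)^2\big\}.
\]
A local iteration, together with the change in $\bar y$, moves $y-\bar y$ by at most $\alpha$. It therefore increases $\psi$ by at most $\alpha|y-\bar y|+\alpha^2/2$. Averaging leaves $\bar y$ fixed, and $\psi$ is non-negative and convex in $(y,v)$, so averaging does not increase $\na{\psi}$. At iteration $k$, we obtain
\[
\na{r}\le\na{\psi}\le r_1+k(\alpha Y+\alpha^2/2)\le\frac{6\alpha}{\eta L}+Y\le\alpha A+Y .
\]
Since $v=r+h(y)$ and $h$ is $1$-Lipschitz,
\begin{equation}\label{vspread}
\na{v_k^\perp}\le\alpha A+2Y .
\end{equation}

\paragraph{The spread of $y$.} We measure position along the floor by $\chi_k=y_k/\bar y_k+\varepsilon v_k$. By (\ref{dyn}), with products taken componentwise,
\[
\chi_{k+1}=T_k\Big(\chi_k-\alpha\theta_k-\alpha\theta_k(1-\omega_k)\frac{e_k}{\bar y_k}\Big)+\Big(\frac1{\bar y_{k+1}}-\frac1{\bar y_k}\Big)y_{k+1}.
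\]
Add $\alpha S_{k+1}=T_k(\alpha S_k+\alpha\theta_k)$ and subtract the mean. This shows that $\na{\chi_k^\perp+\alpha S_k^\perp}$ grows by at most $3\alpha Y$ per iteration. It starts at zero, so it is at most $\frac32c_0Y$. Further, $\chi_k^\perp=e_k/\bar y_k+\varepsilon v_k^\perp$, with $0\le1/\bar y_k-1\le c_0$ and $\varepsilon\le c_0$. Using (\ref{vspread}), we get
\begin{equation}\label{track}
\na{e_k+\alpha S_k^\perp}\le c_0\big(\tfrac92Y+\alpha A\big).
\end{equation}
The upper bound in Lemma~\ref{counts} now gives $Y\le\frac32\alpha A+c_0(\frac92Y+\alpha A)$, so $Y\le2\alpha A$. The right side of (\ref{track}) is then at most $10c_0\alpha A=\alpha A/32$. By the lower bound in Lemma~\ref{counts}, $\na{e_k}\ge\alpha A/32$ for all $k\in[t/4,t/2]$.

\paragraph{The average lies on the wall.} For these $k$,
\[
r(u_k)=\sum_ia_i\,r(x_k^{(i)})+\tfrac12\na{e_k}^2\ge r_0 .
\]
So $\omega=1$ at $u_k$, and (\ref{grad}) gives $\|\nabla F(u_k)\|^2=\nu^2/\varepsilon=L\Delta r_0/2$. There are at least $t/8$ such $k$, all less than $K$, and the event has probability at least $1/2$. Therefore
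\[
K\,\Err_K\ge\frac{t\,r_0}{32}\,L\Delta=\frac{c_0^2}{2^{16}}\,L\Delta\,\En_* . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{upper}}

We compare each worker with two points of the flow. One follows the common clock $Pk$. The other follows a private clock, which absorbs the difference between $p_i$ and $P$ and is reset at each averaging step. The decrease in the potential caused by averaging pays for the resets, up to a remainder proportional to $\En$.

\paragraph{The potential.} Let $\delta=p-P\mathbf 1$ and $\delta_H=Vp-P\mathbf 1$, so that $\delta=\delta_1+\delta_H$. Since $\lambda_j\ge-1/2$,
\begin{equation}\label{spec}
\tfrac32\tau\na{\delta_1}^2+q\tau\na{\delta_H}^2\le\tfrac32\En,\qquad
q\tau\sum_{j\ge2}\frac{\na{\delta_j}^2}{1-\lambda_j^2}\le2\En .
\end{equation}
Let $\kappa=\mu/P\le1/2$. Consider a local period $[k_1,k_1+\tau]$ inside a hub period $[k_0,k_0+q\tau]$, and put $C=P(k_0+q\tau)$. For $k$ in the local period, define
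\[
m_k^{(i)}=Pk+\frac{(k-k_0)\,\delta_H^{(i)}}{1-\kappa},\qquad
s_k^{(i)}=m_k^{(i)}+\frac{(k-k_1)\,\delta_1^{(i)}}{1-\kappa},\qquad
c^{(i)}=m^{(i)}_{k_1+\tau}\wedge C .
\]
The families $m_k$ and $c$ are constant on sub-networks. In each iteration, $s^{(i)}$ grows by $\tilde p_i=(p_i-\mu)/(1-\kappa)\ge\mu$, and $m$ grows by $V\tilde p\ge\mu$. Hence $m_k^{(i)}$, $s_k^{(i)}$, and $c^{(i)}$ are all at least $\mu k$. For the current models $x$, define
\[
U=\sum_ia_i\Big[\kappa\,\rho(x^{(i)},Pk)+(1-\kappa)\,Q_k(x^{(i)},s_k^{(i)},c^{(i)})\Big].
\]
At the start of a hub period, $U=\sum_ia_i\rho(x^{(i)},Pk)\ge0$, and $U=0$ when $k=0$. Since $Z=ZV$, we can treat local iterations, sub-network averaging, and hub averaging as successive operations.

\paragraph{Local iterations.} To pass from $k$ to $k+1$, we replace $Q_k$ by $Q_{k+1}$, advance both clocks, and then move the models. The first operation does not increase $U$. For the common clock,
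\[
\rho(x,P(k+1))-\rho(x,Pk)\le P\big(F(x)-f(P(k+1))\big)-\int_{Pk}^{P(k+1)}(F-\ell_t)(x)\,dt .
\]
For the other operations we use Lemma~\ref{potential}(b,c). Because $\kappa P+(1-\kappa)\tilde p_i=p_i$, the multiples of $F(x_k^{(i)})$ outside the integral cancel. Also, $F-\ell_t$ is convex. So the conditional expectation of the change in $U$ is at most $-\kappa I_k+\Sigma_k+\Gamma_k$, where
\begin{align*}
I_k&=\int_{Pk}^{P(k+1)}(F-\ell_t)(u_k)\,dt,\\
\Sigma_k&=\eta\sum_ia_ip_i\big((1+\beta)\|\nabla F(x_k^{(i)})\|^2+\sigma^2\big),\\
\Gamma_k&=\kappa\sum_ia_i\delta^{(i)}\big(f(P(k+1))-f(s_{k+1}^{(i)}\wedge c^{(i)})\big).
\end{align*}
To bound $\Gamma_k$, add and subtract $f(\hat m^{(i)})$, where $\hat m=m_{k+1}\wedge c=m_{k+1}\wedge C$. Since $P(k+1)\le C$,
\[
|\hat m^{(i)}-P(k+1)|\le\frac{q\tau|\delta_H^{(i)}|}{1-\kappa},\qquad
|s_{k+1}^{(i)}\wedge c^{(i)}-\hat m^{(i)}|\le\frac{\tau|\delta_1^{(i)}|}{1-\kappa}.
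\]
The difference $f(P(k+1))-f(\hat m)$ is constant on sub-networks, so in its inner product with $\delta$ we may replace $\delta$ by $\delta_H$. All arguments of $f$ are at least $\mu(k+1)$, and $\kappa\le1-\kappa$. Hence
\begin{equation}\label{cost1}
\Gamma_k\le\eta\gamma_{k+1}^2\big(q\tau\na{\delta_H}^2+\tau\na{\delta}\na{\delta_1}\big)\le3\eta\gamma_{k+1}^2\En ,
\end{equation}
where we used $\na{\delta}\na{\delta_1}\le\na{\delta_1}^2+\na{\delta_H}^2$ and (\ref{spec}).

\paragraph{Sub-network averaging.} At $k=k_1+\tau$, we first reset $s_k$ to $m_k$. Since $m_k\ge c$, Lemma~\ref{potential}(d) shows that $U$ increases by at most
\[
-\tau\sum_ia_i\delta_1^{(i)}\Big(\Psi_k\big(x^{(i)},m_k^{(i)}-c^{(i)}\big)-f(c^{(i)})\Big)+\eta\gamma_k^2\tau^2\na{\delta_1}^2 .
\]
The sum would vanish if $x$ were replaced by $Vx$, because $V\delta_1=0$. By Lemma~\ref{potential}(a), the first term is therefore at most $\tau\gamma_k\na{\delta_1}\na{x-Vx}$. After the reset, all workers of a sub-network contribute the same $(1/\eta)$-strongly convex function to $U$. So replacing $x$ by $Vx$ lowers $U$ by at least $\na{x-Vx}^2/(2\eta)$. By Young's inequality, the net increase is at most
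\begin{equation}\label{cost2}
\tau\eta\gamma_k^2\cdot\tfrac32\tau\na{\delta_1}^2 .
\end{equation}
We may now replace $c$ by $C$, or by the cap of the next local period in this hub period. Neither changes $m_k\wedge c$, so neither changes $U$.

\paragraph{Hub averaging.} At $k=k_0+q\tau$, after the preceding operation, we use the cap $C=Pk$ and reset $m_k$ to $C$. By Lemma~\ref{potential}(d), and because $\delta_H$ has mean zero, $U$ increases by at most
\[
-q\tau\,\ia{\delta_H}{\Phi_k(x)}+\eta\gamma_k^2q^2\tau^2\na{\delta_H}^2 .
\]
Now $U=\sum_ia_i\rho(x^{(i)},Pk)$. Replacing $x$ by $Zx$ lowers it by exactly $\mathcal D(x)/(2\eta)$, where
\[
\mathcal D(x)=\ia{x}{(I-Z^2)x}=\tfrac12\sum_{i,j}a_i(Z^2)_{ij}\|x^{(i)}-x^{(j)}\|^2 .
\]
The second expression shows that $\mathcal D(\Phi_k(x))\le\gamma_k^2\mathcal D(x)$. The Cauchy--Schwarz inequality in an eigenbasis of $Z$, together with (\ref{spec}), gives
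\[
\ia{\delta_H}{\Phi_k(x)}^2\le\mathcal D(\Phi_k(x))\sum_{j\ge2}\frac{\na{\delta_j}^2}{1-\lambda_j^2}\le\frac{2\En}{q\tau}\,\gamma_k^2\,\mathcal D(x).
\]
By Young's inequality, the net increase in $U$ is at most
\begin{equation}\label{cost3}
q\tau\eta\gamma_k^2\big(\En+q\tau\na{\delta_H}^2\big).
\end{equation}

\paragraph{Summation.} Apply (\ref{gammasum}) with $l=1$, $\tau$, and $q\tau$ to (\ref{cost1}), (\ref{cost2}), and (\ref{cost3}), respectively. By (\ref{spec}), these terms total at most $(3+\frac32+1)\En\Delta/\mu\le6\En\Delta/\mu$. Lemma~\ref{descent} and $1+\beta\le1/(\eta L)$ give $\sum_{k<K}\E\Sigma_k\le2\Delta/(\eta L)+2\eta\sigma^2K$. Since $U$ starts at zero and is non-negative at time $K$,
\[
\kappa\sum_{k<K}\E I_k\le\frac{2\Delta}{\eta L}+2\eta\sigma^2K+\frac{6\En\Delta}{\mu}.
\]
By (F1), $\|\nabla F(u_k)\|^2\le2\|\nabla F(z(t))\|^2+4L(F-\ell_t)(u_k)$ for every $t$. Average this over $t\in[Pk,P(k+1)]$, sum over $k$, and use $\kappa P=\mu$:
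\[
K\,\Err_K\le\frac{2\Delta}{\eta P}+\frac{4L}{\mu}\Big(\frac{2\Delta}{\eta L}+2\eta\sigma^2K+\frac{6\En\Delta}{\mu}\Big).
\]
The theorem follows from $\mu=\pmin/2$ and $P\ge\pmin$. \qed

\subsection{Proof of Theorem~\ref{loss}}

\paragraph{Lower bound.} Let $s=LR/(2\eta LPK+1)$, let $F(y)=(s^2/L)\,h(Ly/s)$, and start at $u_0=R$. Since $|F'|\le s$, we have $\E u_K\ge R-\eta sPK$. Also, $F(y)\ge sy-s^2/(2L)$ for all $y$. Hence $\E F(u_K)\ge sR/2$, as claimed.

\paragraph{Upper bound.} For $t>0$, let $F_t(x)=\min_y\{F(y)+\|x-y\|^2/(2t)\}$, and let $F_0=F$. These functions are convex. In terms of the convex conjugate $F^*$,
\begin{equation}\label{dual}
F_t(x)=\max_\xi\big\{\langle\xi,x\rangle-F^*(\xi)-\tfrac t2\|\xi\|^2\big\},
\end{equation}
and the maximizer satisfies $\xi=\nabla F(x-t\xi)$. Let $\xi$ be the maximizer at $x^+$, and let $G=\nabla F(x)$. The points $x$ and $x^+-t\xi$ differ by $\eta(G-\xi)+(\eta+t)\xi$, so (F1) gives
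\[
(\eta+t)\langle G-\xi,\xi\rangle\ge(1/L-\eta)\|G-\xi\|^2\ge0 .
\]
Thus $\langle\xi,x^+\rangle\le\langle\xi,x\rangle-\eta\|\xi\|^2$, and (\ref{dual}) yields $F_t(x^+)\le F_{t+2\eta}(x)$.

Draw a worker $i_K$ with law $a$. For $k=K-1,\dots,0$, draw $i_k$ from row $i_{k+1}$ of $T_k$, independently of the algorithm. Let $J=\sum_{k<K}\theta_k^{(i_k)}$. We apply convexity and the last inequality alternately, going backwards through (\ref{update}). Since $F-F_{\inf}\le\frac L2\|\cdot-x^*\|^2$ for a minimizer $x^*$, this gives
\[
\E F(u_K)-F_{\inf}\le\E F_{2\eta J}(u_0)-F_{\inf}\le\E\,\frac{LR^2}{4\eta LJ+2}.
\]
It remains to bound $\E X$, where $X=(\varrho+PK)/(\varrho+J)$ and $\varrho=1/(2\eta L)\ge1/2$.

Given the path, $J$ stochastically dominates a binomial variable with parameters $K$ and $\pmin$. Hence $\E[1/(J+1)]\le1/((K+1)\pmin)$. Since $X\le2(K+1)/(J+1)$, we get $\E X\le2/\pmin$.

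For the other bound, note that each $i_k$ has law $a$, so $\E J=PK$. For $k\le l$, the covariance of $p_{i_k}$ and $p_{i_l}$ is $\sum_j\ia{\delta_j}{T_{l-1}\cdots T_k\delta_j}$. The term $j=1$ equals $\na{\delta_1}^2$ if $k$ and $l$ are in the same local period, and zero otherwise. A term $j\ge2$ equals $\lambda_j^m\na{\delta_j}^2$, where $m$ counts the hub averaging steps between $k$ and $l$. So, for fixed $k$, the covariances with all $l$ sum to at most $2\En$. Adding the Bernoulli variances gives $\mathrm{Var}\,J\le K(2\En+1/4)$. Moreover,
\[
\E X=1+\E\,\frac{(J-PK)^2}{(\varrho+J)(\varrho+PK)} .
\]
The event $J\ge\pmin K/2$ contributes at most $2\,\mathrm{Var}\,J/(\pmin K)^2$ to the last expectation. On its complement, the fraction is at most $2K$. By the Chernoff bound, the complement has probability at most $e^{-\pmin K/8}\le64/(\pmin K)^2$. Therefore $\E X\le1+(129+4\En)/(\pmin^2K)$. \qed

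\end{document}
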